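\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\hh}{\mathfrak h}

\begin{document}

\title{An iterated logarithm law for time-optimal control of the heat equation with mixed constraints and a shrinking target ball}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} {\small We study the minimal time $T_\lambda$ needed to steer the heat equation on a bounded convex domain of $\R^N$ into the $L^2$-ball of radius $\lambda$ about zero. The control $w$ acts on the whole domain and obeys the mixed constraint $a\le w+\alpha y\le b$, where $a<0<b$ and $\alpha\ge0$. For every nonzero initial state we prove that $T_0-T_\lambda=O\big(\lambda^{4/(N+4)}(\log\log\frac1\lambda)^{-N/(N+4)}\big)$ as $\lambda\to0$. This order is attained, including the iterated logarithm, when the domain and the initial state are sufficiently symmetric and the initial state is a small multiple of a smooth nonnegative function with a unique nondegenerate maximum. For such data, every multiplier of the limit problem has a Dirac mass, and the switching set approaches it at the rate $|x|^2\sim4t\log\log\frac1t$, where $t$ is the remaining time.}

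\section{Introduction}

Throughout, $\Omega\subset\R^N$, $N\ge2$, is a bounded convex domain, and $\|\cdot\|_p$ is the norm of $L^p(\Omega)$. We fix $a<0<b$, $\alpha\ge0$ and $y_0\in L^2(\Omega)\setminus\{0\}$. For $0\le\lambda<\|y_0\|_2$, let $T_\lambda$ be the optimal value of the problem
\begin{align}
&T\to\min\notag\\
(P_\lambda)\qquad&y_t-\Delta y=w\ \text{ in }\Omega\times(0,T),\quad y=0\ \text{ on }\partial\Omega\times(0,T),\quad y(0)=y_0,\\
&\|y(T)\|_2\le\lambda,\\
&a\le w+\alpha y\le b\quad\text{a.e. in }\Omega\times(0,T).
\end{align}
With the new control $u=w+\alpha y$ and $A=-\Delta+\alpha$, the state equation becomes $y_t+Ay=u$, and $u$ is admissible if $a\le u\le b$. We denote by $d(T)$ the least value of $\|y(T)\|_2$ over all admissible controls.

Khanh and Kien \cite{KK} analyzed a finite element method for this problem with a fixed radius $\lambda>0$. Their Figure 3.1 shows, up to an additive constant, the graph of $d$ in an example. The graph reaches its lowest level in finite time, and it appears to do so tangentially. This suggests the question treated here: \emph{with what order of contact does $d$ vanish at $T_0$?} Since $d(T_\lambda)=\lambda$, this is the same as asking how much time is saved by accepting a terminal error of size $\lambda$.

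For ball targets, optimality conditions were obtained in \cite{KW}, stability of the optimal time in \cite{BP}, and discretization error estimates in \cite{BPV}. The function $d$ was studied by Bonifacius and Kunisch \cite{BK}, who differentiated it on the set where it is positive. The error estimates in \cite{BPV,KK} rest on a linearized Slater condition at a fixed positive radius. For the point target, we refer to Fattorini \cite{Fat} for the maximum principle and to \cite{AEWZ} for the bang-bang property. Small balls and point targets were recently compared for finite-dimensional systems in \cite{QWWY}. For $(P_\lambda)$, the only upper bound for $T_0-T_\lambda$ that we know of is the elementary one,
\begin{equation}\label{elem}
T_0-T_\lambda\le C\lambda^{4/(N+4)}.
\end{equation}
It holds because, after free decay for a time $t$, a state of norm $\lambda$ is pointwise bounded by $Ct^{-N/4}\lambda$ and can be removed in a time of that size.

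Although \eqref{elem} is the estimate suggested by parabolic scaling, it is not sharp for any fixed initial state. Put $\ell(t)=\log\log(1/t)$. Theorem \ref{T1} shows that, for every $y_0$ and all small $\lambda$,
\begin{equation}\label{main}
T_0-T_\lambda\le C\lambda^{4/(N+4)}\ell(\lambda)^{-N/(N+4)}.
\end{equation}
Theorem \ref{T2} proves the reverse inequality for small multiples of a smooth nonnegative profile with a unique nondegenerate maximum. It requires the profile and $\Omega$ to be invariant under an irreducible group of orthogonal maps, such as the symmetry group of a cube. For these data, the maximum principle for $(P_0)$ fails with every nonzero terminal costate in $L^1(\Omega)$, and we find the exact order at which the Slater condition degenerates. We do not know whether the symmetry and the smallness can be dropped.

The mechanism is the following. Near the maximum point, the optimal null control equals $a$ except in a final layer of duration about $c|x|^2$. Seen from the origin, this layer has Gaussian weight $e^{-1/(4c)}$, and $c$ decreases by about this amount from one scale to the next. Hence $c\sim1/(4\ell(t))$ at time scale $t$. The resulting surface $|x|^2=4t\ell(t)$ is that of Khinchin's law of the iterated logarithm and of Petrovsky's criterion \cite{Pet}. A similar rate was found for the supercooled Stefan problem by Herrero and Vel\'azquez \cite{HV}. Here the switching set is not known to be a graph, and our proof uses duality and comparison controls instead of a free boundary equation.

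Section 2 contains the dual description of $d$. Section 3 proves \eqref{main}. Section 4 treats sharpness and the structure of the optimal null control, and ends with an example.

\section{Some auxiliary results}

\subsection{The heat semigroup}

Dividing $y$, $u$ and $\lambda$ by $b-a$, we assume in all proofs that $b-a=1$. Let $e^{t\Delta}$ be the Dirichlet heat semigroup and $K_t(x,y)$ its kernel. Put $S(t)=e^{-\alpha t}e^{t\Delta}$ and $\Gamma_t(x)=(4\pi t)^{-N/2}e^{-|x|^2/(4t)}$. The space $M(\Omega)=C_0(\Omega)^*$ carries the total variation norm $\|\cdot\|$, and $z^\pm$ are the positive and negative parts of $z$. We write $B_r=\{|x|<r\}$, and $\asymp$ denotes two-sided bounds with positive constants.

We have $0\le K_t(x,y)\le\Gamma_t(x-y)$, and the semigroup is analytic on $L^1(\Omega)$ (see \cite{Ouh}). Thus
\begin{equation}\label{smooth}
\|S(t)z\|_2\le Ct^{-N/4}\|z\|,\qquad\|A^jS(t)z\|_1\le Ct^{-j}\|z\|\quad(j=1,2).
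\end{equation}
Let $B\subset\Omega$ be a closed ball, $0<t\le1$ and $v\in L^\infty(\R^N)$ with $|v|\le1$. The maximum principle and interior estimates give
\begin{equation}\label{bdry}
\sup_{x\in\Omega,\,y\in B}\big(\Gamma_t(x-y)-K_t(x,y)\big)+\|\Gamma_t*v-e^{t\Delta}(v|_\Omega)\|_{C^3(B)}\le Ce^{-1/(Ct)}.
\end{equation}

\begin{lemma}\label{rev}
Let $\nu\ge0$, $\|\nu\|_1\le1$ and $0<t\le t'$, and let $E\subset\Omega$ be measurable. Then
\[
\int_ES(t')\nu\,dx\le C_N\Big(\int_ES(t)\nu\,dx\Big)^{t/(4t')}.
\]
\end{lemma}

\begin{proof}
The ratio $K_t(x,y)/\Gamma_t(x-y)$ is the probability that the path $(1-r)x+ry+\sqrt{2t}\,\mathsf b(r)$, $0\le r\le1$, stays in $\Omega$, where $\mathsf b$ is a standard Brownian bridge. By convexity it is nonincreasing in $t$. Since it is at most $1$, the kernel $k_t$ of $S(t)$ satisfies $k_{t'}\le k_t^\theta\,\Gamma_{t'}\Gamma_t^{-\theta}$ with $\theta=t/(4t')$. Moreover,
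\[
(\Gamma_{t'}\Gamma_t^{-\theta})^{1/(1-\theta)}(x)\le\Gamma_{t'}(x)e^{|x|^2/(12t')},
\]
and the right-hand side has integral $(3/2)^{N/2}$. H\"older's inequality for the measure $1_E(x)\nu(y)\,dx\,dy$ gives the claim.
\end{proof}

\subsection{Minimal distance and multipliers}

Let $y_u$ be the state associated with $u$. The set of terminal states is convex and weakly compact, so it has a unique element $g_T$ of least norm $d(T)$. The function $d$ is continuous. It is strictly decreasing while it is positive, because any control can be continued by $0$. If $y_0$ is bounded, the control
\begin{equation}\label{lin}
u(t)=-T^{-1}S(t)y_0
\end{equation}
gives $y_u(T)=0$ and is admissible for large $T$. A general $y_0$ becomes bounded after free decay. Hence $0<T_0<\infty$, $d(T_\lambda)=\lambda$, and $T_\lambda\to T_0$ as $\lambda\to0$.

Put $\hh(p)=|a|p^++bp^-=|a|p+p^-$. For $z\in M(\Omega)$ define
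\begin{gather*}
m_z(t)=\int_\Omega\hh(S(t)z)\,dx,\qquad G_T(z)=\int_0^Tm_z\,dt-\langle z,S(T)y_0\rangle,\\
H_T(z)=\partial_TG_T(z)=m_z(T)+\langle z,AS(T)y_0\rangle.
\end{gather*}
The function $m_z$ is nonincreasing, and $|m_z'(t)|\le C\|z\|/t$ by \eqref{smooth}. For admissible $u$, Duhamel's formula gives
\begin{equation}\label{gap}
G_T(z)+\langle z,y_u(T)\rangle=\int_0^T\!\!\int_\Omega\big[\hh(S(t)z)+u(T-t)S(t)z\big]dx\,dt .
\end{equation}
The integrand is nonnegative, and it vanishes for a suitable $u$. So $-G_T(z)=\min_u\langle z,y_u(T)\rangle$. Consequently
\begin{equation}\label{dual}
G_{T_0}\ge0\ \text{ on }M(\Omega),\qquad-G_T(z)\le d(T)\|z\|_2\ \text{ for }z\in L^2(\Omega),\qquad G_T(g_T)=-d(T)^2 .
\end{equation}
We shall also use the identity
\begin{equation}\label{shift}
G_T(S(\tau)z)=G_{T+\tau}(z)-\int_0^\tau m_z\,dt.
\end{equation}

\begin{definition}
For $0<T<T_0$, the \emph{multiplier at time $T$} is $g_T/\|g_T\|_1$. A \emph{multiplier at time $T_0$} is any $z\in M(\Omega)$ with $\|z\|=1$ and $G_{T_0}(z)=0$.
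\end{definition}

By \eqref{gap}, the multipliers at time $T_0$ are exactly the normalized terminal costates in $M(\Omega)$ for which the maximum principle for $(P_0)$ holds. The next lemma is in the spirit of \cite{Fat}. We include its short proof.

\begin{lemma}\label{mult}
$(i)$ Every multiplier $z$ at a time $T\in(0,T_0]$ satisfies
\[
m_z(t)\le|a|\,\|z^+\|+b\|z^-\|\le H_T(z)\quad\text{for all }t>0.
\]
$(ii)$ There is a multiplier at time $T_0$. The optimal control $u_*$ of $(P_0)$ is unique. For every multiplier $z$ at time $T_0$, almost everywhere, $u_*(T_0-t)=a$ where $S(t)z>0$ and $u_*(T_0-t)=b$ where $S(t)z<0$. The set $\{S(t)z=0\}$ is null.
\end{lemma}

\begin{proof}
$(i)$ The first inequality is clear, and by weak$^*$ lower semicontinuity it becomes an equality as $t\to0$. From \eqref{dual} we get $G_T(S(\tau)z)\ge G_T(z)$. Insert \eqref{shift}, divide by $\tau$ and let $\tau\to0$.

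$(ii)$ Take multipliers $z_n$ at times $t_n\uparrow T_0$ that converge weakly$^*$ to some $z$. Then $S(t)z_n\to S(t)z$ in $L^2(\Omega)$ for each $t>0$. Hence $G_{T_0}(z)=\lim G_{t_n}(z_n)\le0$ and $H_{T_0}(z)=\lim H_{t_n}(z_n)\ge\min(|a|,b)$. So $z\ne0$, and $z/\|z\|$ is a multiplier. For any multiplier, $S(t)z$ is real analytic in $\Omega$ and not identically zero. The remaining assertions now follow from \eqref{gap}.
\end{proof}

\section{An estimate for arbitrary initial states}

In this section the constants may depend on all the data, including $y_0$.

\begin{theorem}\label{T1}
For every $y_0\in L^2(\Omega)\setminus\{0\}$ there is $C>0$ such that, for all sufficiently small $\eps>0$ and $\lambda>0$,
\[
d(T_0-\eps)\ge C^{-1}\eps^{1+N/4}\ell(\eps)^{N/4},\qquad T_0-T_\lambda\le C\lambda^{4/(N+4)}\ell(\lambda)^{-N/(N+4)} .
\]
\end{theorem}

The proof uses a bound on the mass that a multiplier loses under the heat flow in a short time. Write $T=T_0$, fix a multiplier $z$ at time $T$, and put $m=m_z$ and $H=H_T(z)>0$. Since $m$ is Lipschitz near $T$,
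\begin{equation}\label{taylor}
G_{T+\tau}(z)=H\tau+O(\tau^2)\quad\text{for }|\tau|\le T/2.
\end{equation}

\begin{proposition}\label{loss}
For all small $\delta>0$ we have $0\le H-m(\delta)\le C/\ell(\delta)$.
\end{proposition}

\begin{proof}
Put $p(t)=S(t)z$, $v(t)=u_*(T-t)$ and $\ell=\ell(\delta)$. The interval $[\delta,\sqrt\delta]$ contains at least $e^{\ell/2}$ nonoverlapping intervals of the form $[\tau/(2\ell),\ell\tau]$. The function $\|p(t)\|_1$ is nonincreasing and at most $1$. So for one of these intervals
\begin{equation}\label{pigeon}
\|p(\tau/(2\ell))\|_1-\|p(\ell\tau)\|_1\le e^{-\ell/2}.
\end{equation}
Since $m\le H$ and $\tau/2\ge\delta$, formulas \eqref{taylor}, \eqref{shift} and \eqref{gap} give
\begin{equation}\label{J}
\frac\tau2\big(H-m(\delta)\big)-C\tau^2\le G_T(S(\tau)z)=\int_0^TJ(t)\,dt,
\end{equation}
where
\[
J(t)=m(t+\tau)+\int_\Omega v(t)p(t+\tau)=\int_{\{p(t)<0\}}p(t+\tau)^++\int_{\{p(t)>0\}}p(t+\tau)^- .
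\]

Let $\tau/\ell\le t\le\ell\tau$ and $\nu=p(t/2)^+$. On $E=\{p(t)<0\}$ we have
\[
2S(t/2)\nu=S(t/2)|p(t/2)|-|p(t)|.
\]
The right-hand side is nonnegative on all of $\Omega$, so $\int_ES(t/2)\nu\le e^{-\ell/2}$ by \eqref{pigeon}. Also $p(t+\tau)^+\le S(t/2+\tau)\nu$. We apply Lemma \ref{rev}, and argue in the same way for the other sign, to get
\[
J(t)\le C\exp\Big(-\frac\ell{24}\min\{1,t/\tau\}\Big).
\]
For $t<\tau/\ell$ we use $J\le1$. Hence $\int_0^{\ell\tau}J\,dt\le C\tau/\ell$.

For $t\ge\ell\tau$, \eqref{smooth} gives $\|p(t+\tau)-p(t)-\tau p_t(t)\|_1\le C\tau^2/t^2$. Moreover $\int_\Omega vp=-m$ and $\int_\Omega vp_t=-m'$ for a.e.\ $t$. Therefore
\[
J(t)\le m(t+\tau)-m(t)-\tau m'(t)+C\tau^2/t^2 .
\]
Integrating and using the monotonicity of $m$, we find
\[
\int_{\ell\tau}^TJ\,dt\le\tau\big(m(\ell\tau)-m(\ell\tau+\tau)\big)+C\tau/\ell\le C\tau/\ell.
\]
As $\tau\le\sqrt\delta$, the claim follows from \eqref{J}.
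\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Let $\delta=\kappa\eps\ell(\eps)$ with a fixed $\kappa>0$. By \eqref{shift}, \eqref{taylor} and Proposition \ref{loss},
\[
G_{T-\eps}(S(\delta)z)\le-H\eps+\delta\big(H-m(\delta)\big)+C(\delta-\eps)^2\le-H\eps/2,
\]
provided that first $\kappa$ and then $\eps$ are small. Now \eqref{dual} and \eqref{smooth} yield $d(T-\eps)\ge C^{-1}\eps\delta^{N/4}$. Taking $\eps=T_0-T_\lambda$ and inverting gives the second estimate.
\end{proof}

\section{Sharpness and structure of the optimal null control}

We now take $y_0=\eta Y$ with $\eta>0$, under the following assumptions.
\begin{itemize}
\item[$(H1)$] $Y\in C_0(\Omega)\cap H^1_0(\Omega)\cap C^\infty(\Omega)$ and $\Delta Y\in L^\infty(\Omega)$. Moreover $0\in\Omega$, $\Delta Y(0)<0$, and $0\le Y(x)<Y(0)=1$ for $x\ne0$.
\item[$(H2)$] $\Omega$ and $Y$ are invariant under a subgroup of $O(N)$ which acts irreducibly on $\R^N$.
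\end{itemize}

\begin{theorem}\label{T2}
Assume $(H1)$ and $(H2)$. There is $\eta_0>0$ such that the following statements hold for each fixed $\eta\in(0,\eta_0)$.
\begin{itemize}
\item[$(i)$] As $\eps\to0$ and $\lambda\to0$, with constants that may depend on $\eta$,
\[
d(T_0-\eps)\asymp\eps^{1+N/4}\ell(\eps)^{N/4},\qquad T_0-T_\lambda\asymp\lambda^{4/(N+4)}\ell(\lambda)^{-N/(N+4)}.
\]
\item[$(ii)$] Every multiplier $z$ at time $T_0$ satisfies $z(\{0\})\ge1-C\eta\ge\frac12$, with $C$ independent of $\eta$. In particular, no multiplier at time $T_0$ belongs to $L^1(\Omega)$.
\item[$(iii)$] Let $W(\kappa,t_0)=\{(x,t):0<t<t_0,\ |x|^2<\kappa t\ell(t)\}$. If $0<\kappa<4$, then $u_*(x,T_0-t)=a$ a.e.\ in $W(\kappa,t_0)$ for some $t_0>0$. If $\kappa>4$, then for every small $t_0>0$ we have $u_*(x,T_0-t)=b$ on a subset of $W(\kappa,t_0)$ of positive measure.
\end{itemize}
\end{theorem}

In Subsections 4.1--4.3 the constants do not depend on $\eta$, and $\eta$ is assumed small. We write $T=T_0$, fix an arbitrary multiplier $z$ at time $T$, and put $\varphi(t)=e^{t\Delta}z$. From now on $t$ is the remaining time, and $L=\partial_t+\Delta$.

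\subsection{The potential of the switching set}

Define
\[
\vartheta(x,t)=e^{-\alpha t}\big(u_*(x,T-t)-a\big)=e^{-\alpha t}1_{\{\varphi<0\}}(x,t),
\]
and extend $\vartheta$ by zero for $x\notin\Omega$. For $0<s\le T$ put
\[
P_s=\int_0^s\Gamma_t*\vartheta(t)\,dt,\qquad I(t)=|a|\int_t^Te^{-\alpha r}dr,\qquad f=S(T)y_0,\qquad F_*=I(0)-f.
\]
The condition $y_{u_*}(T)=0$ reads
\begin{equation}\label{Fstar}
F_*=\int_0^T\big[e^{t\Delta}\vartheta(t)+|a|e^{-\alpha t}(1-e^{t\Delta}1)\big]dt\ge0.
\end{equation}
Fix a closed ball $B\subset\Omega$ centered at $0$. The difference $f-y_0=-\int_0^TS(t)Ay_0\,dt$ is $O(\eta T)$ in $L^\infty(\Omega)$ and in $C^3(B)$. The control \eqref{lin} shows that $|a|T\le\eta$, and $F_*(0)\ge0$ shows that $\eta-C\eta T\le|a|T$. Thus
\begin{equation}\label{expand}
\eta=|a|T+O(T^2),\qquad F_*=|a|T(1-Y)+O(T^2)\quad\text{in }L^\infty(\Omega)\text{ and in }C^3(B).
\end{equation}
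By \eqref{bdry} and \eqref{Fstar},
\begin{equation}\label{PT}
\|P_T-F_*\|_{C^3(B)}\le e^{-1/(CT)}.
\end{equation}
Since $P_T-P_s$ is smooth, $P_s\in C^3(B)$ for every $s$. The optimal control is unique, so $\vartheta$ is invariant under the group in $(H2)$. By irreducibility, every invariant $C^2$ function has zero gradient and scalar Hessian at $0$. We put
\[
c(s)=\frac{\Delta P_s(0)}{2N},\qquad c_*=\frac{\Delta F_*(0)}{2N}\asymp T .
\]

\begin{lemma}\label{look}
For $0<t\le s\le T$ and $0\le j\le3$,
\[
|D^j(P_s-P_t)(x)|\le Cs\,t^{-j/2}e^{|x|^2/t}\big(P_s(0)/s\big)^{1/2}.
\]
At $x=0$ the last exponent $1/2$ can be replaced by any $\theta\in(0,1)$, with $C$ depending on $\theta$.
\end{lemma}

\begin{proof}
We have $|D^j\Gamma_r(y)|\le Cr^{-j/2}(1+|y|/\sqrt r)^j\Gamma_r(y)$ and $\Gamma_r(x-y)^2/\Gamma_r(y)=e^{|x|^2/(2r)}\Gamma_r(y-2x)$. Since $0\le\vartheta\le1$, the Cauchy--Schwarz inequality gives
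\[
|D^j\Gamma_r*\vartheta(r)|(x)\le Cr^{-j/2}e^{|x|^2/r}\big(\Gamma_r*\vartheta(r)\big)(0)^{1/2}.
\]
Integrate over $t<r<s$ and use Jensen's inequality. At $x=0$, use H\"older's inequality instead of Cauchy--Schwarz.
\end{proof}

For $k>0$ let $\omega$ solve $L\omega=k\vartheta\omega$ in $\Omega\times(0,T)$, with $\omega=0$ on $\partial\Omega$ and $\omega(T)=1$. Then $0\le\omega\le1$. Put $\omega_k=\omega(\cdot,0)\in C_0(\Omega)$. The next lemma says that a multiplier has little mass at points from which Brownian motion is likely to spend time in $\{\vartheta>0\}$.

\begin{lemma}\label{cross}
$(i)$ For $x\in\Omega$ and $0<t\le T$,
\[
1-\omega_k(x)\ge(1-e^{-kt})\frac{P_t(x)}t,\qquad1-\omega_k(x)\ge(1-e^{-kT})\frac{F_*(x)}T .
\]
$(ii)$ If $0\le\eps\le T^2$ and $\zeta$ is a multiplier at time $T-\eps$, then for all $k>0$
\[
\|\zeta^-\|\le CT,\qquad\int_\Omega(1-\omega_k)\,d\zeta^+\le C(T+k\eps).
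\]
\end{lemma}

\begin{proof}
$(i)$ Let $X$ be the diffusion in $\R^N$ with generator $\Delta$ started at $x$, and let $\tau$ be its exit time from $\Omega$. By the Feynman--Kac formula,
\[
\omega_k(x)=\mathbb E\Big[1_{\{\tau>T\}}\exp\Big(-k\int_0^T\vartheta(X_r,r)\,dr\Big)\Big].
\]
Hence $\omega_k(x)\le\mathbb Ee^{-kZ}$ for $Z=\int_0^t\vartheta(X_r,r)\,dr$. We have $0\le Z\le t$ and $\mathbb EZ=P_t(x)$, and concavity gives $1-e^{-kZ}\ge(1-e^{-kt})Z/t$. For the second bound take $Z=\int_0^{T\wedge\tau}\vartheta(X_r,r)\,dr+I(T\wedge\tau)$. It lies in $[0,T]$ and has mean $F_*(x)$ by \eqref{Fstar}.

$(ii)$ Put $T'=T-\eps$ and $M^\pm=\|(S(T')\zeta)^\pm\|_1\le\|\zeta^\pm\|$. Since $G_{T'}(\zeta)\le0$ and $0\le y_0\le\eta$, we have $T'(|a|M^++bM^-)\le\eta M^+$. So $M^-\le CT$ by \eqref{expand}. Lemma \ref{mult}$(i)$ now gives
\[
|a|\big(\|\zeta^+\|-M^+\big)+b\|\zeta^-\|\le bM^-+\|Ay_0\|_\infty\le CT.
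\]
Thus $\|\zeta^-\|\le CT$ and $M^+\ge1-CT$. Let $p(t)=e^{t\Delta}\zeta$. By \eqref{smooth}, $\|p(T)^+\|_1\ge M^+-C\eps/T\ge1-CT$. By \eqref{gap},
\[
\int_0^T\!\!\int_\Omega\vartheta p^+\le G_T(\zeta)\le G_{T'}(\zeta)+C\eps\le C\eps.
\]
As $p^+$ is a subsolution of the heat equation, $\frac d{dt}\int_\Omega p^+\omega\le k\int_\Omega\vartheta p^+$. Finally, by Duhamel's formula,
\[
\int_\Omega p(t)^+\omega(t)\le\langle\zeta^+,e^{t\Delta}\omega(t)\rangle\le\langle\zeta^+,\omega_k\rangle+kt .
\]
Letting $t\to0$, we obtain $1-CT\le\langle\zeta^+,\omega_k\rangle+Ck\eps$.
\end{proof}

\subsection{Estimates in thin layers}

For $\gamma,R>0$ put
\[
\cM(\gamma,R)=\int_{\Omega\cap B_R}\int_0^{\min(T,\gamma|x|^2)}|\varphi(x,t)|\,dt\,dx .
\]

\begin{lemma}\label{layer}
Let $0<\kappa<1$ and $0<\theta<1/4$. If $\gamma$ is below a threshold depending only on $\theta$ and $N$, then
\[
\cM(\gamma,R)\le C_{\kappa,\theta}\,\cM(\kappa\gamma,2R)+R^2e^{-\theta/\gamma}.
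\]
\end{lemma}

\begin{proof}
Choose $\delta\in(0,1)$ with $(1-\delta)^2>4\theta$. For $(x,t)$ in the domain of integration, put $t_1=\kappa\delta^2t$. Then
\[
|\varphi(x,t)|\le\int_\Omega\Gamma_{t-t_1}(x-y)|\varphi(y,t_1)|\,dy .
\]
If $|y-x|<(1-\delta)|x|$, then $|y|<2R$ and $t_1<\kappa\gamma|y|^2$. By Fubini's theorem, these $y$ contribute at most $(\kappa\delta^2)^{-1}\cM(\kappa\gamma,2R)$. For the other $y$ and small $\gamma$, the kernel is at most $(\gamma|x|^2)^{-N/2}e^{-(1-\delta)^2/(4\gamma)}$. Since $\|\varphi(t_1)\|_1\le1$, they contribute at most $C\gamma^{1-N/2}R^2e^{-(1-\delta)^2/(4\gamma)}$.
\end{proof}

We build comparison controls from their trajectories. For $\sigma\in(1,2]$ fix a smooth nonincreasing function $\xi=\xi_\sigma$ on $[0,\infty)$ such that
\[
\xi(0)=1,\qquad\xi'=-1\text{ on }[0,\tfrac12],\qquad|\xi'|\le\sqrt\sigma,\qquad\xi=0\text{ on }[1,\infty).
\]
Let $F\in C_c^2(\Omega)$ satisfy $F(0)=0$, $\nabla F(0)=0$ and $|D^2F|\le\mu$. Then $U=F(x)\xi\big(t/(\gamma|x|^2)\big)$ has bounded derivatives $U_t$ and $D^2U$, and
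\begin{equation}\label{LU}
-LU=\frac{F(x)}{\gamma|x|^2}\Big|\xi'\Big(\frac t{\gamma|x|^2}\Big)\Big|+O(\mu)\,1_{\{t<\gamma|x|^2,\ x\in\operatorname{supp}F\}} .
\end{equation}
For each function $U$ used below we have $U(T)=0$, $U=0$ on $\partial\Omega$ and $LU\in L^\infty$. Thus $U(0)=-\int_0^Te^{t\Delta}LU\,dt$, and
\begin{equation}\label{green}
\langle z,U(0)\rangle=-\int_0^T\!\!\int_\Omega\varphi\,LU .
\end{equation}
By \eqref{expand}, we can fix $r_0>0$, independent of $\eta$, such that $B_{2r_0}\subset B$, $8c_*r_0^2\le T$ and
\begin{equation}\label{r0}
\tfrac78c_*|x|^2\le F_*(x)-F_*(0)\le\tfrac98c_*|x|^2\quad\text{in }B_{2r_0}.
\end{equation}
Let $R_\Omega$ be the diameter of $\Omega$.

\begin{lemma}\label{top}
We have $\displaystyle\cM(3c_*,R_\Omega)+\int_0^T\!\!\int_\Omega\varphi^-+F_*(0)\le e^{-1/(CT)}$.
\end{lemma}

\begin{proof}
Take $\psi\in C_c^\infty(B_{2r_0})$ with $0\le\psi\le1$ and $\psi=1$ on $B_{r_0}$. Outside $B_{r_0}$ we have $F_*\ge T/C$. So Lemma \ref{cross}, with $k=1/T$ and $\eps=0$, gives $\langle z,\psi\rangle\ge1/2$. With $\xi=\xi_2$ evaluated at $t/(2c_*|x|^2)$, put
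\[
U=\psi\big[I(t)-(F_*-F_*(0))\xi\big]+(1-\psi)(1-t/T)f .
\]
Then $U(T)=0$ and $U(0)=f+F_*(0)\psi$. Let $\gamma=T/r_0^2\ge8c_*$. By \eqref{LU}, \eqref{expand} and the bound $\|\Delta f\|_\infty\le CT$,
\[
|a|e^{-\alpha t}+LU=q+O(T)1_{\{t<\gamma|x|^2\}},\qquad q=\psi\,\frac{F_*-F_*(0)}{2c_*|x|^2}|\xi'|+(1-\psi)|a|(1-Y).
\]
Here $0\le q\le\max(\frac45,|a|)<1$, and $q\ge1/C$ where $t<c_*|x|^2$. The equation $G_T(z)=0$ says that $\iint e^{-\alpha t}(|a|\varphi+\varphi^-)=\langle z,f\rangle$. Combining it with \eqref{green} gives
\[
\int_0^T\!\!\int_\Omega\big[q\varphi^++(e^{-\alpha t}-q)\varphi^-\big]+F_*(0)\langle z,\psi\rangle\le CT\cM(\gamma,R_\Omega).
\]
Hence $\cM(c_*,R_\Omega)+\iint\varphi^-+F_*(0)\le CT\cM(\gamma,R_\Omega)$. By Lemma \ref{layer}, $\cM(\gamma,R_\Omega)\le C\cM(c_*,R_\Omega)+e^{-1/(CT)}$. For small $T$ these two inequalities imply the claim.
\end{proof}

\subsection{Passage to smaller scales}

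Starting from $s_0=T^5$, define
\[
c_n=c(s_n),\qquad s_{n+1}=c_n^{1/5}s_n,\qquad R_n^2=8c_n^{-9/10}s_n,\qquad\rho_n^2=c_n^{-11/10}s_n .
\]
The exponents are chosen so that $R_n^2/s_n\ll1/c_n\ll\rho_n^2/s_n$. For $\sigma\in(1,2]$ put
\[
\cE_n(\sigma)=\frac1{s_n}\Big[P_{s_n}(0)+\cM(\sigma c_n,\rho_n)+\int_0^{s_n}\!\!\int_{B_{\rho_n}}\varphi^-\Big].
\]

\begin{proposition}\label{ind}
There are $\beta\in(0,\frac1{20}]$ and $\delta_0>0$ such that, for all small $\eta$, we have $c_0\asymp T$ and the following hold for every $n\ge0$:
\begin{itemize}
\item[$(a)$] $0<c_n\le c_0$, $s_n\le c_n^4$, and $|D^3P_{s_n}|\le c_n^3s_n^{-1/2}$ in $B_{2R_n}$;
\item[$(b)$] $\cE_n(2)\le e^{-\beta/c_n}$;
\item[$(c)$] $1-\omega_k(x)\ge\delta_0$ whenever $x\in\Omega$, $|x|^2\ge s_n$ and $kc_n|x|^2\ge1$.
\end{itemize}
\end{proposition}

\begin{proof}
Choose $\beta$, independent of $\eta$, so that the right-hand sides in \eqref{PT} and Lemma \ref{top} are at most $e^{-4\beta/c_*}$. We shall use the following observation twice. Suppose that $c>0$ is small and
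\begin{equation}\label{hit}
P_s(0)\le se^{-\beta/c},\qquad P_s(x)\ge\tfrac34c|x|^2,\qquad c^5s\le|x|^2\le\frac{\beta s}{4c}.
\end{equation}
For $t=4c|x|^2/\beta$, Lemma \ref{look} gives $(P_s-P_t)(x)\le Cse^{-\beta/(4c)}\le\frac14c|x|^2$. So $P_t(x)\ge\beta t/8$. By Lemma \ref{cross}$(i)$, $1-\omega_k(x)\ge\beta/16$ whenever $kc|x|^2\ge1$.

\smallskip
\emph{Step 1: the case $n=0$.} We have $P_T(0)\le2e^{-4\beta/c_*}$. Lemma \ref{look} with $s=T$ and $t=s_0$ gives $|c_0-c_*|\le e^{-\beta/c_*}$, and $|D^3P_{s_0}|\le CT$ in $B_{2R_0}$. Since $c_0^3s_0^{-1/2}\asymp T^{1/2}$, this proves $(a)$. Lemma \ref{top} gives $(b)$.

If $s_0\le|x|^2\le\min(r_0^2,\beta T/(4c_0))$, then \eqref{PT} and \eqref{r0} imply \eqref{hit} with $s=T$ and $c=c_0$. For larger $|x|$ we have $F_*(x)\ge T/C$, and $kc_0|x|^2\ge1$ implies $kT\ge1/C$. There the second bound in Lemma \ref{cross}$(i)$ applies. So $(c)$ holds with some $\delta_0\le\beta/16$ independent of $\eta$.

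\smallskip
Now assume $(a)$--$(c)$ for some $n$. We drop the index $n$ from $s_n,c_n,R_n,\rho_n$, and write $\hat s,\hat c,\hat R,\hat\rho$ for the values at $n+1$. As $c\le CT$, any fixed smallness condition on $c$ is met by decreasing $\eta$, uniformly in $n$. In particular $8R\le\rho\le c$. From $(a)$, $(b)$ and Lemma \ref{look},
\begin{equation}\label{parab}
|D^2P_s-2c\,\mathrm{Id}|\le c^2\ \text{ in }B_{2R},\qquad|c-\hat c|\le e^{-\beta/(3c)} .
\end{equation}
Thus \eqref{hit} holds for $\hat s\le|x|^2\le s$. Together with $(c)$, this gives
\begin{equation}\label{newhit}
1-\omega_k(x)\ge\delta_0\quad\text{if }|x|^2\ge\hat s\text{ and }kc|x|^2\ge1 .
\end{equation}
By Lemma \ref{cross}$(ii)$ with $\eps=0$ and large $k$,
\begin{equation}\label{conc}
z^+(B_{\sqrt{\hat s}})\ge1-CT,\qquad\|z^-\|\le CT .
\end{equation}

\emph{Step 2: positivity.} Let $0<\beta_2<\beta_1\le1/4$, and suppose that $\cE_n(\sigma)\le e^{-\beta_1/c}$ for some $\sigma$. We claim that, for $c$ below a threshold depending on $\beta_1$ and $\beta_2$,
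\begin{equation}\label{pos}
\varphi(x,t)>0\quad\text{if }\hat s\le t\le s\text{ and }|x|^2\le4\beta_2t/c .
\end{equation}
Indeed, there is $t_1\in(0,ct)$ with $\int_{B_\rho}\varphi(t_1)^-\le c^{-2}e^{-\beta_1/c}$. By \eqref{conc} and \eqref{bdry}, $\int_{B_{2\sqrt t}}\varphi(t_1)^+\ge1/2$. Since $|x|\le\rho/2$, propagation from $t_1$ to $t$ gives
\[
(4\pi(t-t_1))^{N/2}\varphi(x,t)\ge\frac12\exp\Big(-\frac{(|x|+2\sqrt t)^2}{4(1-c)t}\Big)-c^{-2}e^{-\beta_1/c}-e^{-\rho^2/(16t)}-Ce^{-1/(Ct)} .
\]
The first term is at least $\exp(-\beta_2/c-C/\sqrt c)$ and dominates the others. This proves \eqref{pos}.

Take $\beta_1=\beta$ and $\beta_2=\beta/2$. We have $\Delta\Gamma_t=(|x|^2/(4t)-N/2)\Gamma_t/t$, and $\vartheta=0$ where $\varphi>0$. Therefore
\begin{equation}\label{drift}
2N(c-\hat c)=\int_{\hat s}^s\!\int\vartheta\,\Delta\Gamma_t\,dx\,dt\ge\frac1s\int_{\hat s}^s\!\int\vartheta\,\Gamma_t\,dx\,dt\ge0 .
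\end{equation}
So $\hat c\le c$, and \eqref{newhit} gives $(c)$ for $n+1$. By \eqref{parab}, $\hat c>0$ and $\hat s\le\hat c^4$. In $B_{2\hat R}\subset B_{2R}$, Lemma \ref{look} gives
\[
\hat s^{1/2}|D^3P_{\hat s}|\le c^{31/10}+Cc^{-1/5}\exp\big(Cc^{-9/10}-\beta/(2c)\big)\le\hat c^3 .
\]
This is $(a)$ for $n+1$.

\smallskip
\emph{Step 3: a localized potential.} Take radial cutoffs $\chi\in C_c^\infty(B_{2R})$ and $\psi\in C_c^\infty(B_\rho)$ with values in $[0,1]$, obtained by scaling a fixed function, such that $\chi=1$ on $B_R$ and $\psi=1$ on $B_{\rho/2}$. Put
\[
\Pi=\int_0^s\Gamma_t*(\chi\vartheta(t))\,dt,\qquad F=\psi\,(\Pi-\Pi(0)).
\]
We claim that
\begin{equation}\label{Fest}
|D^2F|\le Cc^{9/20},\qquad\big|F-c|x|^2\chi\big|\le Cc^{27/20}|x|^2 .
\end{equation}
Write $\Pi=\chi P_s+\cC$, where
\[
\cC(x)=\int_0^s\!\!\int\Gamma_t(x-y)\big(\chi(y)-\chi(x)\big)\vartheta(y,t)\,dy\,dt .
\]
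Since $|\chi(y)-\chi(x)|\le C|x-y|/R$, we have $|\cC|\le Cs^{3/2}/R\le Cc^{27/20}R^2$ and
\[
|D^2\cC|\le C\int_0^s\big(t^{-1/2}R^{-1}+R^{-2}\big)dt\le Cc^{9/20}.
\]
Also $|D^2(\chi P_s)|\le Cc$ by \eqref{parab} and $(b)$. As $\nabla\Pi(0)=0$, the first bound in \eqref{Fest} follows.

For $x\in B_{R/2}$, only points with $|y-x|\ge R/2$ contribute to $\cC$. So $|D^2\cC|\le Ce^{-R^2/(Cs)}\le c^2$ there. Since $\nabla\cC(0)=0$, we get $|\cC(x)-\cC(0)|\le Cc^{27/20}|x|^2$ both inside and outside $B_{R/2}$. The second bound in \eqref{Fest} now follows from \eqref{parab}, $(b)$ and
\[
\Pi-\Pi(0)=\chi\,(P_s-P_s(0))+(\chi-1)P_s(0)+\cC-\cC(0).
\]

\emph{Step 4: contraction.} Let $\sigma\in(1,2]$ and $0<\beta_1<1/(4\sigma)$. We claim that, for $c$ below a threshold depending on $\sigma$ and $\beta_1$,
\begin{equation}\label{rec}
\cE_{n+1}(\sigma)\le\tfrac12\cE_n(\sigma)+e^{-\beta_1/c}.
\end{equation}
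In this step the constants may depend on $\sigma$ and $\beta_1$. We have $(1-\psi)\Pi\le Cse^{-\rho^2/(Cs)}$. Using this, \eqref{bdry} and $s\le c^4$, we obtain
\[
-\int_0^s\!\!\int\chi e^{-\alpha t}\varphi^-=\int_0^s\!\!\int\chi\vartheta\varphi=\langle z,F\rangle+\Pi(0)\langle z,\psi\rangle+O(se^{-2/c}).
\]
Apply \eqref{LU} and \eqref{green} with $\gamma=\sigma c$ and $\xi=\xi_\sigma$. This is allowed because $\gamma\rho^2\le T$. By \eqref{Fest},
\[
\Big|\langle z,F\rangle-\int_0^s\!\!\int q\varphi\Big|\le Cc^{7/20}\cM(\sigma c,\rho),\qquad q=\frac\chi\sigma\Big|\xi'\Big(\frac t{\sigma c|x|^2}\Big)\Big| .
\]
Here we used that $q$ vanishes for $t\ge8cR^2$, and that $8cR^2<s$. We have $0\le q\le\chi/\sqrt\sigma$, and $q\ge1/2$ where $|x|<R$ and $t<\sigma c|x|^2/2$. Furthermore,
\[
\chi e^{-\alpha t}\varphi^-+q\varphi=q\varphi^++(\chi e^{-\alpha t}-q)\varphi^-,
\]
and $\langle z,\psi\rangle\ge1/2$ by \eqref{conc}. It follows that
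\begin{equation}\label{cacc}
\Pi(0)+\cM(\sigma c/2,R)+\int_0^s\!\!\int_{B_R}\varphi^-\le Cc^{7/20}s\,\cE_n(\sigma)+se^{-1/c}.
\end{equation}
Now $\hat\rho\le R/2$ and $R^2/(8\hat s)=c^{-11/10}$. Fix $\beta_1'$ with $\beta_1<\beta_1'<1/(4\sigma)$. The Gaussian tail bound and Lemma \ref{layer} give
\[
P_{\hat s}(0)\le\Pi(0)+se^{-1/c},\qquad\cM(\sigma\hat c,\hat\rho)\le C\cM(\sigma c/2,R)+R^2e^{-\beta_1'/c}.
\]
We insert \eqref{cacc} and divide by $\hat s=c^{1/5}s$. The result is
\[
\cE_{n+1}(\sigma)\le Cc^{3/20}\cE_n(\sigma)+Cc^{-2}e^{-\beta_1'/c},
\]
which implies \eqref{rec}.

Finally, take $\sigma=2$ and $\beta_1=1/10\ge2\beta$. By \eqref{rec} and \eqref{parab},
\[
\cE_{n+1}(2)\le\tfrac12e^{-\beta/c}+e^{-2\beta/c}\le e^{-\beta/\hat c}.
\]
This is $(b)$ for $n+1$, and the induction is complete.
\end{proof}

\begin{proposition}\label{asym}
For fixed small $\eta$ we have $c_n\sim1/(4\log n)$ and $\ell(s_n)\sim\log n$ as $n\to\infty$. Moreover, for each $\beta_2\in(0,1/4)$, property \eqref{pos} holds for all large $n$.
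\end{proposition}

\begin{proof}
We first bound $c_n-c_{n+1}$ from below, in the notation of the previous proof. Let $0<\delta\le1/4$. Choose $x$ with $|x|^2=c^{-9/10}s$, and put $\tau=c|x|^2=c^{1/10}s$. By \eqref{parab},
\[
\int_0^s\!\!\int\Gamma_t(x-y)\vartheta(y,t)\,dy\,dt=P_s(x)\ge(1-c)\tau .
\]
Times $t\le(1-2\delta)\tau$ contribute at most $(1-2\delta)\tau$. Points with $|y-x|\ge\delta|x|$ contribute at most $Cs\exp(-\delta^2c^{-9/10}/8)$. So, for $c$ below a threshold depending on $\delta$, the remaining region contributes at least $\delta\tau$. In that region $t>\hat s$ and $|y|\le(1+\delta)|x|$. Hence \eqref{drift} gives
\begin{equation}\label{low}
c_n-c_{n+1}\ge\frac{\delta}{2N}c_n^{1/10}\exp\Big(-\frac{(1+\delta)^2}{4(1-2\delta)c_n}\Big).
\end{equation}
For $\delta=1/4$ and small $\eta$ this holds for all $n$, so $c_n\to0$. Therefore \eqref{low}, for any $\delta$, and \eqref{rec}, for any admissible $\sigma$ and $\beta_1$, hold for all large $n$.

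By \eqref{parab}, $1/c_{n+1}-1/c_n\to0$. So \eqref{rec} shows that $e^{\beta_1/c_n}\cE_n(\sigma)$ is bounded whenever $\beta_1<1/(4\sigma)$. Consequently, for every $\beta_1<1/4$ there is $\sigma$ such that $\cE_n(\sigma)\le e^{-\beta_1/c_n}$ for large $n$. By Step 2, this proves the last assertion.

Lemma \ref{look} at $x=0$ now gives $c_n-c_{n+1}\le C_\theta c_n^{-1/5}e^{-\theta\beta_1/c_n}$ for every $\theta<1$ and large $n$. Together with \eqref{low}, this means that
\[
c_n-c_{n+1}=\exp\Big(-\frac{1+o(1)}{4c_n}\Big).
\]
The increments of the sequence $e^{\kappa/c_n}$ therefore tend to $0$ if $0<\kappa<1/4$, and to $\infty$ if $\kappa>1/4$. Thus $c_n\sim1/(4\log n)$. Finally, $\log(1/s_n)=\log(1/s_0)+\frac15\sum_{j<n}\log(1/c_j)$, so $\ell(s_n)\sim\log n$.
\end{proof}

\subsection{Proof of Theorem \ref{T2} and a consequence}

\begin{proof}[Proof of Theorem \ref{T2}]
$(i)$ Let $g=g_{T-\eps}$, $d=d(T-\eps)$, $k=T/\eps$ and $r^2=5\eps\ell(\eps)/T$. For small $\eps$, choose $n$ with $s_n\le r^2<s_{n-1}$. By Proposition \ref{asym}, $kc_nr^2\to5/4$ as $\eps\to0$. So Proposition \ref{ind}$(c)$ applies outside $B_r$. By Lemma \ref{cross}$(ii)$, at most a fraction $CT\le1/2$ of $\|g\|_1$ lies outside $B_r$. In addition, \eqref{dual} gives $0\le G_T(g)\le-d^2+C\eps\|g\|_1$. Hence
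\begin{equation}\label{final}
\frac{d^2}{C\eps}\le\|g\|_1\le2\int_{B_r}|g|\le Cr^{N/2}d .
\end{equation}
Thus $d\le C\eps r^{N/2}$. Theorem \ref{T1} gives the matching lower bound, and inversion gives the statement about $T_\lambda$.

$(ii)$ Let $n\to\infty$ in \eqref{conc} and use \eqref{expand}.

$(iii)$ For $s_{n+1}\le t\le s_n$ we have $1/c_n\sim4\ell(t)$ as $n\to\infty$. The case $\kappa<4$ therefore follows from \eqref{pos} with $\kappa/16<\beta_2<1/4$.

Let $\kappa>4$, and suppose that $\vartheta=0$ a.e.\ in some $W(\kappa,t_0)$. Fix $0<\delta<\kappa/4-1$. For a.e.\ small $t$,
\[
\Big|\frac{d}{dt}c(t)\Big|\le\int_{|x|^2\ge\kappa t\ell(t)}|\Delta\Gamma_t|\,dx\le\frac Ct\Big(\log\frac1t\Big)^{-1-\delta}.
\]
Integrate from $s_j$ to $s_n$ and let $j\to\infty$. This gives $c_n\le Ce^{-\delta\ell(s_n)}$, which contradicts Proposition \ref{asym}.
\end{proof}

As in \cite{BPV,KK}, for a control $v$ on $(0,1)$ put $h(T,v)=\frac12\|y_u(T)\|_2^2-\frac12\lambda^2$, where $u(t)=v(t/T)$. Let $v_\lambda$ be the rescaled optimal control of $(P_\lambda)$. The linearized Slater condition in those papers is $-\partial_Th(T_\lambda,v_\lambda)>0$.

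\begin{corollary}
Under the assumptions of Theorem \ref{T2}, for fixed $\eta\in(0,\eta_0)$ and $\lambda\to0$,
\[
-\partial_Th(T_\lambda,v_\lambda)\asymp\lambda^{(2N+4)/(N+4)}\ell(\lambda)^{N/(N+4)} .
\]
\end{corollary}

\begin{proof}
Let $g=g_{T_\lambda}$ and $u(t)=v_\lambda(t/T)$ for variable $T$. The terminal state $y_u(T)$ is differentiable in $T$ by \cite[Lemma 3.1]{BPV}. By \eqref{gap}, the function $T\mapsto G_T(g)+\langle g,y_u(T)\rangle$ is nonnegative, and it vanishes at $T_\lambda$. Hence $-\partial_Th(T_\lambda,v_\lambda)=H_{T_\lambda}(g)$. This is comparable to $\|g\|_1$, by Lemma \ref{mult}$(i)$ and the boundedness of $Ay_0$. Finally, \eqref{final} and Theorem \ref{T1} give $\|g\|_1\asymp\lambda^2/(T_0-T_\lambda)$.
\end{proof}

\subsection{An example}

Let $\Omega=(0,1)^2$, $a=-1$, $b=3$ and $\alpha=1/5$, as in \cite[Example 3.1]{KK}. After a translation, $Y=\sin(\pi x_1)\sin(\pi x_2)$ satisfies $(H1)$ and $(H2)$. So for $y_0=\eta Y$ with small $\eta$,
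\[
d(T_0-\eps)\asymp\eps^{3/2}\sqrt{\log\log(1/\eps)},\qquad T_0-T_\lambda\asymp\frac{\lambda^{2/3}}{(\log\log(1/\lambda))^{1/3}} .
\]
The initial state in \cite{KK} is $27x_1(1-x_1)\sin(\pi x_2)$. It is covered by Theorem \ref{T1} but not by Theorem \ref{T2}. At the five equally spaced times from $0.186$ to $0.227$, the data plotted there give the following values of $d^{2/3}$:
\[
0.131,\quad0.100,\quad0.070,\quad0.041,\quad0.012 .
\]
They decrease almost linearly. This suggests, without proving it, that the exponent $3/2$ persists beyond the class treated in Theorem \ref{T2}.

\end{document}
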